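\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Linear Convergence for the Straggler-Agnostic Distributed Primal-Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slow workers are a main obstacle in distributed data mining. The primal-dual method ACPD of Huo and Huang lets the server proceed once $B$ of its $K$ workers have answered, and waits for all of them only in every $T$-th round. Its linear rate was derived round by round, through a model of arrival probabilities and a long calculation with stale iterates. In this paper, we give a short proof that treats the $T$ rounds between two synchronizations as one step. The first job of each worker starts from a common point, and these jobs alone supply the required progress. Every job pays for its own delay with a fraction of its own gain. We obtain the bounds of Huo and Huang on the dual error and the duality gap with their exact constants, for every order of arrival. The only parameter choice we exclude is $T=1$ with $B<K$, for which we show that the bounds are false.
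\end{abstract}

\section{Introduction}
When a dataset is spread over many machines, training time depends on how many communication rounds are needed and on how long each round lasts. DisDCA \cite{yang}, CoCoA \cite{jaggi} and CoCoA+ \cite{ma} need few rounds, because each worker solves a local dual subproblem before it communicates. However, each of their rounds lasts until the slowest worker has finished.

Several methods shorten the rounds by accepting updates from a subset of the workers. Hybrid-DCA \cite{pal} does so under a bound on the delay, and its analysis assumes in addition that successive updates do not shrink too quickly. ACPD \cite{huo} uses a periodic full synchronization. Huo and Huang state a linear rate for its dual error \cite[Theorem 1]{huo} and deduce one for its duality gap \cite[Theorem 2]{huo}. Their argument, the only one we know for these statements, repeats the CoCoA+ calculation in every round with a different stale model at each worker. It averages over arrival probabilities, tracks seven auxiliary terms, and finally cancels products of dual residuals taken at different times.

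In this paper, we compare the subproblems with the duality gap only just after a synchronization, when nothing is stale. Arrival probabilities and delayed residuals then never appear. Our contributions are as follows:
\begin{itemize}
\item We prove both theorems of \cite{huo} with their original constants in Section~\ref{sec:ana} and the Appendix. The proof uses only Fenchel duality, the definition of strong concavity and the Cauchy--Schwarz inequality.
\item The proof allows the order of arrival to depend on the updates themselves. It also replaces the factor $K/B$ by $\min\{K/B,3\}$, as shown in Table~\ref{tab}.
\item We show in Section~\ref{sec:ex} that two conventions left implicit in \cite{huo} are necessary.
\end{itemize}

\begin{table}[t]
\centering
\caption{Outer iterations sufficient for dual error $\varepsilon$, in units of $\frac{\log(1/\varepsilon)}{\gamma(1-\Theta)}$. The constants $s\le s_0$ are defined in Section~\ref{sec:ana}.}
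\label{tab}
\begin{tabular}{ccc}
\hline
\textbf{Analysis} & \textbf{Arrivals} & \textbf{Iterations}\\ \hline
CoCoA+ \cite{ma} & synchronous & $1/s_0$\\
ACPD \cite{huo} & probabilistic & $(K/B)/s$\\
ACPD, this paper & arbitrary & $\min\{K/B,3\}/s$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Stochastic Dual Algorithm}
Let $A=[x_1,\dots,x_n]\in\R^{d\times n}$ be the data matrix, let $\phi_i:\R\to\R$ be convex losses with conjugates $\phi_i^*$, and let $\lambda>0$. With $g(\alpha)=\sum_i\phi_i^*(-\alpha_i)$, the primal and dual objectives are
\begin{align*}
P(w)&=\frac1n\sum_{i=1}^n\phi_i(w^\top x_i)+\frac\lambda2\|w\|^2,\\
D(\alpha)&=-\frac1n g(\alpha)-\frac\lambda2\|w(\alpha)\|^2,\qquad w(\alpha)=\frac{A\alpha}{\lambda n}.
\end{align*}
Unmarked norms are Euclidean. If $\alpha^*$ maximizes $D$, weak duality shows that the gap $G(\alpha)=P(w(\alpha))-D(\alpha)$ is at least $D(\alpha^*)-D(\alpha)$. Shalev-Shwartz and Zhang \cite{sdca} bound the progress of dual coordinate ascent below by a multiple of $G(\alpha)$. They do so by testing a step towards the point with coordinates $-\phi_i'(w(\alpha)^\top x_i)$.

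\subsection{Distributed Primal-Dual Algorithm}
Let $P_1,\dots,P_K$ be any partition of the samples among the workers. We write $z_{[k]}$ for $z\in\R^n$ with its coordinates outside $P_k$ set to zero. Fix $\sigma_{\max}$ such that $\|Az_{[k]}\|^2\le\sigma_{\max}\|z_{[k]}\|^2$ for all $z$ and $k$. For $g(\alpha)<\infty$ and a parameter $\sigma'>0$, put
\begin{align}
f_\alpha(\delta)&=g(\alpha)-g(\alpha+\delta)-w(\alpha)^\top A\delta,\label{eq:f}\\
h_\alpha(\delta)&=f_\alpha(\delta)-\frac{\sigma'}{2\lambda n}\|A\delta\|^2.\label{eq:h}
\end{align}
Note that $f_\alpha$ is additive over vectors with disjoint supports. The subproblem of worker $k$ is to maximize $h_\alpha$ over vectors supported on $P_k$, which requires only $\alpha_{[k]}$ and $w(\alpha)$. Up to an additive constant and a positive factor, this is the subproblem $\mathcal G_k^{\sigma'}$ of \cite{ma,huo}. Ma et al.\ \cite{ma} apply the test step of \cite{sdca} to these subproblems. Lemma~\ref{lem:local}(b) below is their argument, which we give in full.

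\subsection{Delayed and Inexact Updates}
Charging delay errors to squared step lengths over a window of iterations is a classical technique \cite{bt,tseng}. Zhou et al.\ \cite{zhou} use it for proximal block updates, and obtain a linear rate from two coupled recursions. Sun et al.\ \cite{sun} use Lyapunov functions to let the delays depend on the updated blocks. In our setting the synchronization keeps errors from passing between windows, so neither device is needed. We index updates by the moment at which they start, as in Mania et al.\ \cite{mania}. Our bound on the length of an inexact step, Lemma~\ref{lem:local}(a), is a version in expectation of the argument of Lee and Wright \cite[Lemma 3]{lee}.

\section{Straggler-Agnostic Distributed Primal-Dual Algorithm}
\label{sec:alg}
In this section, we restate Algorithms 1 and 2 of \cite{huo}. Their parameters are integers $1\le B\le K$ and $T\ge1$, a step size $0<\gamma\le1$, and $\sigma'=\gamma B$.

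\subsection{Straggler-Agnostic Server}
The method starts from $\tilde\alpha^0=0$. Outer iteration $l$ sets $\alpha^0=\tilde\alpha^l$, runs rounds $t=0,\dots,T-1$, and returns $\tilde\alpha^{l+1}=\alpha^T$. Here $\alpha^t$ contains the updates received before round $t$, and the server stores $w(\alpha^t)$. The server receives $B$ workers in each round $t<T-1$, and all $K$ workers in round $T-1$. After round $t$, the workers just received obtain $w(\alpha^{t+1})$ and start again.

We call one local computation a \emph{job}. Job $j$ starts from $\alpha^{a_j}$ and is received in round $b_j\ge a_j$. It contributes an increment $\delta_j$ supported on the block of its worker, so that
\begin{equation}
\alpha^{t+1}=\alpha^t+\gamma v^t,\qquad v^t=\sum_{j:\,b_j=t}\delta_j.\label{eq:update}
\end{equation}
Because of the last round, every job ends in the outer iteration in which it starts. For each $t$, every worker has exactly one job with $a_j\le t\le b_j$. In particular, every worker has a job with $a_j=0$.

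\subsection{Bandwidth-Efficient Worker}
In job $j$, the worker approximately maximizes $h_j:=h_{\alpha^{a_j}}$ on its block. We denote the exact maximum by $h_j^*$, so $h_j^*\ge h_j(0)=0$. The worker sends only the $\rho d$ entries of its primal update that are largest in absolute value. It then corrects its dual increment to match the message (lines 10--12 of Algorithm 2 in \cite{huo}). The vector $\delta_j$ is this final increment, and the message equals $A\delta_j/(\lambda n)$.

\section{Convergence Analysis}
\label{sec:ana}
In this section, we derive the rates from one inequality for a whole outer iteration. We work under the assumptions of \cite{huo}. Their delay bound $b_j-a_j\le T-1$ holds by construction, so we do not list it.

\begin{assumption}\label{as:norm}
For every $i$, the loss $\phi_i$ is convex and non-negative, $\phi_i(0)\le1$, and $\|x_i\|\le1$.
\end{assumption}

\begin{assumption}\label{as:smooth}
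Every derivative $\phi_i'$ is $\frac1\mu$-Lipschitz, where $\mu>0$. Equivalently, every $\phi_i^*$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}\label{as:theta}
There is $\Theta\in[0,1)$ such that every job satisfies
\[
\E_j[h_j(\delta_j)]\ge(1-\Theta)h_j^*,
\]
where $\E_j$ is the expectation given the history at the start of the job.
\end{assumption}

Assumption~\ref{as:theta} is Assumption 4 of \cite{huo}, rearranged. As in the proof there, it concerns the increment that enters the update \eqref{eq:update}. Define
\[
\beta=\frac BK,\quad
s_0=\frac{\lambda\mu n}{\lambda\mu n+\sigma'\sigma_{\max}},\quad
\kappa=\frac{2\gamma(T+1-2\beta)}{\lambda\mu}.
\]

\begin{lemma}\label{lem:main}
Under Assumptions \ref{as:norm}--\ref{as:theta}, if $\kappa\le1-\Theta$, then for every $l$,
\[
\E\bigl[D(\tilde\alpha^{l+1})-D(\tilde\alpha^l)\bigr]\ge\gamma(1-\Theta-\kappa)\,s_0\,\E\, G(\tilde\alpha^l).
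\]
\end{lemma}

The proof is in the Appendix. The lemma gives an outer iteration the guarantee of one synchronous CoCoA+ step with local accuracy $\Theta+\kappa$. It remains to compare constants.

\begin{theorem}[{\cite[Theorem 1]{huo}}]\label{thm:dual}
Let Assumptions \ref{as:norm}--\ref{as:theta} hold, and let $T\ge2$ or $B=K$. Put
\begin{align*}
\Delta&=\bigl(2\gamma n(T-1)-\lambda\mu n\bigr)^2\\
&\qquad-\frac{8\gamma n(T-1)}{1-\Theta}(\sigma'\sigma_{\max}+\lambda\mu n),\\
s&=\frac{\lambda\mu n-2\gamma n(T-1)+\sqrt\Delta}{2(\sigma'\sigma_{\max}+\lambda\mu n)},
\end{align*}
and let $\gamma\in(0,1]$ be any step size for which $s$ is real and positive. Then $\E[D(\alpha^*)-D(\tilde\alpha^L)]\le\varepsilon_D$ whenever
\[
L\ge\frac{K}{B\gamma(1-\Theta)s}\log\frac1{\varepsilon_D}.
\]
\end{theorem}

\begin{proof}
Let $y=\frac{2\gamma(T-1)}{\lambda\mu(1-\Theta)}$. The number $s$ is a root of a quadratic equation with discriminant $\Delta$. After division by $\lambda\mu n$, this equation reads
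\[
s^2/s_0+y=\bigl(1-(1-\Theta)y\bigr)s.
\]
Thus $s^2/s_0+y\le s$. This gives $s\le s_0\le1$, and then
\begin{equation}
y\le s-s^2\le\frac14,\qquad \frac{s}{s_0}\le1-\frac ys\le1-y.\label{eq:y}
\end{equation}
Since $T\ge2$ or $\beta=1$, we have $T+1-2\beta\le(T-1)(3-2\beta)$. Therefore
\begin{align}
1-\frac{\kappa}{1-\Theta}&\ge1-(3-2\beta)y\label{eq:compare}\\
&=\beta(1-y)+(1-\beta)(1-3y)\ge\frac{\beta s}{s_0}.\nonumber
\end{align}
Put $r=\beta\gamma(1-\Theta)s\in(0,1]$ and $\epsilon_l=\E[D(\alpha^*)-D(\tilde\alpha^l)]$. By \eqref{eq:compare}, Lemma~\ref{lem:main} applies and yields
\begin{equation}
\epsilon_l-\epsilon_{l+1}\ge r\,\E\,G(\tilde\alpha^l)\ge r\epsilon_l.\label{eq:rec}
\end{equation}
Finally, $P(0)\le1$ and $D(0)=\frac1n\sum_i\inf\phi_i\ge0$, so $\epsilon_0\le1$. Hence $\epsilon_L\le(1-r)^L\le e^{-rL}$.
\end{proof}

\begin{remark}
The number $s$ is real and positive for all small $\gamma$. By \eqref{eq:y}, we also have $1-(3-2\beta)y\ge1-3y\ge(1-y)/3\ge s/(3s_0)$. Thus $K/B$ may be replaced by $\min\{K/B,3\}$ in Theorems \ref{thm:dual} and \ref{thm:gap}. For $T=1$ and $B=K$ we have $s=s_0$, which is the CoCoA+ rate \cite[Theorem 10]{ma}.
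\end{remark}

\begin{theorem}[{\cite[Theorem 2]{huo}}]\label{thm:gap}
In the setting of Theorem~\ref{thm:dual}, $\E\,G(\tilde\alpha^L)\le\varepsilon_G$ whenever
\[
L\ge\frac{K}{B\gamma(1-\Theta)s}\log\left(\frac{K}{B\gamma(1-\Theta)s}\,\frac1{\varepsilon_G}\right).
\]
\end{theorem}

\begin{proof}
Since $\epsilon_{L+1}\ge0$, inequality \eqref{eq:rec} gives $\E\,G(\tilde\alpha^L)\le\epsilon_L/r\le e^{-rL}/r$.
\end{proof}

\section{Examples}
\label{sec:ex}
In this section, we show that the two conventions made explicit above cannot be dropped. Both examples use exact local solvers, losses $\phi_i(z)=\frac12(z-c_i)^2$, and $\gamma=\mu=\sigma_{\max}=1$.

\subsection{Effect of the Group Size when $T=1$}
If $T=1$, every round receives all $K$ workers. Choosing $B<K$ then only makes $\sigma'$ too small. Take $n=K=3$, $B=1$, $d=\rho=1$, $x_i=c_i=1$ and $\lambda=1/3$, so that $s=1/2$. Worker $i$ returns $(1-\alpha_i-\sum_m\alpha_m)/2$. The iterates alternate between $(0,0,0)$ and $(\frac12,\frac12,\frac12)$, while the optimum is $(\frac14,\frac14,\frac14)$. Hence Theorem~\ref{thm:dual} is false without the condition that $T\ge2$ or $B=K$. Lemma~\ref{lem:main} does not need this condition, and gives a linear rate whenever $\kappa<1-\Theta$.

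\subsection{Effect of the Sparsity Constant $\rho$}
The rate does not mention $\rho$, so $\Theta$ must account for the filter. Take $K=B=T=1$, $n=d=16$, $A=I$, $\lambda=1$, $\rho d=1$, and distinct $c_i\in[\frac12,1]$. The subproblem is the dual problem itself, and each message moves one coordinate to its optimal value. An untouched coordinate contributes $c_i^2/34\ge1/136$ to the dual error, so the error after $8$ iterations is at least $1/17$. Measuring accuracy before the filter would give $\Theta=0$, $s=16/17$, and the false bound $e^{-8s}<10^{-3}$.

\section{Conclusion}
We gave a short proof of the linear convergence of ACPD with the constants of Huo and Huang. The delays between two synchronizations cost at most a fixed multiple of the squared step lengths, and each job covers its share in expectation. The jobs that start at the synchronization then provide the progress of a synchronous method, whatever the order of arrival.

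\appendix
The functions $f_\alpha$ and $h_\alpha$ are $\mu$-strongly concave and vanish at $0$. If $F$ is either of them and $c\in[0,1]$, then
\begin{equation}
F(c\delta)\ge cF(\delta)+\frac\mu2c(1-c)\|\delta\|^2.\label{eq:sc}
\end{equation}
We use this three times, with $c=\gamma$, $c=\frac12$ and $c=s_0$. Sums over $j$ run over the jobs of one outer iteration.

\begin{lemma}\label{lem:path}
For every order of arrival,
\[
D(\alpha^T)-D(\alpha^0)\ge\frac\gamma n\sum_j\Bigl(h_j(\delta_j)-\frac{\kappa\mu}{8}\|\delta_j\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
Expanding the square in $D$ and using \eqref{eq:sc} with $c=\gamma$, we get
\begin{align*}
n\bigl(D(\alpha^{t+1})&-D(\alpha^t)\bigr)=f_{\alpha^t}(\gamma v^t)-\frac{\gamma^2}{2\lambda n}\|Av^t\|^2\\
&\ge\gamma\sum_{j:\,b_j=t}f_{\alpha^t}(\delta_j)-\frac{\gamma^2}{2\lambda n}\|Av^t\|^2.
\end{align*}
The vectors $\alpha^{a_j}$ and $\alpha^{b_j}$ agree on the block of job $j$. So \eqref{eq:f}--\eqref{eq:update} and $\sigma'=\gamma B$ give
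\begin{align*}
f_{\alpha^{b_j}}(\delta_j)=h_j(\delta_j)&+\frac{\gamma B}{2\lambda n}\|A\delta_j\|^2\\
&-\frac{\gamma}{\lambda n}\sum_{a_j\le t<b_j}\langle Av^t,A\delta_j\rangle.
\end{align*}
Let $p^t=\sum_{j:\,a_j\le t<b_j}\delta_j$ collect the jobs still pending after round $t$. Summing over the rounds, we obtain
\begin{equation}
n\bigl(D(\alpha^T)-D(\alpha^0)\bigr)\ge\gamma\sum_jh_j(\delta_j)-\frac{\gamma^2}{2\lambda n}\sum_{t=0}^{T-1}X_t,\label{eq:sum}
\end{equation}
where
\[
X_t=\|Av^t\|^2-B\sum_{j:\,b_j=t}\|A\delta_j\|^2+2\langle Av^t,Ap^t\rangle.
\]

Put $S=\sum_j\|\delta_j\|^2$. Together, $v^t$ and $p^t$ contain one job of each worker, and these jobs have disjoint supports. By Cauchy--Schwarz,
\[
\bigl(\|v^t\|_1+\|p^t\|_1\bigr)^2\le n\|v^t+p^t\|^2\le nS.
\]
Also, $\|Az\|\le\|z\|_1$ for all $z$, because $\|x_i\|\le1$.

If $t<T-1$, then $v^t$ has $B$ summands, so $\|Av^t\|^2\le B\sum_{b_j=t}\|A\delta_j\|^2$. Hence
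\[
X_t\le2\|v^t\|_1\|p^t\|_1\le nS/2.
\]
If $t=T-1$, then $p^t=0$ and $v^t$ has $K$ summands, so $\beta\|Av^t\|^2\le B\sum_{b_j=t}\|A\delta_j\|^2$. Hence
\[
X_t\le(1-\beta)\|Av^t\|^2\le(1-\beta)nS.
\]
Thus $\sum_tX_t\le(T+1-2\beta)nS/2$, and the term subtracted in \eqref{eq:sum} is at most $\gamma\kappa\mu S/8$.
\end{proof}

\begin{lemma}\label{lem:local}
(a) Every job satisfies $\frac\mu8\E_j\|\delta_j\|^2\le h_j^*$.

(b) The first jobs satisfy $\sum_{j:\,a_j=0}h_j^*\ge ns_0G(\alpha^0)$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:sc} with $c=\frac12$,
\[
h_j^*\ge h_j(\delta_j/2)\ge\frac12h_j(\delta_j)+\frac\mu8\|\delta_j\|^2,
\]
and $\E_j[h_j(\delta_j)]\ge0$ by Assumption~\ref{as:theta}.

(b) Write $\alpha=\alpha^0$ and $w=w(\alpha)$. By the Fenchel--Young inequality and its equality case, $f_\alpha$ is maximized at $z_i=-\phi_i'(w^\top x_i)-\alpha_i$, with value
\begin{equation}
f_\alpha(z)=g(\alpha)+\lambda n\|w\|^2+\sum_i\phi_i(w^\top x_i)=nG(\alpha).\label{eq:gap}
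\end{equation}
Test the subproblem of worker $k$ at $s_0z_{[k]}$, and use \eqref{eq:sc} with $c=s_0$:
\begin{align*}
\sum_{j:\,a_j=0}&h_j^*\ge f_\alpha(s_0z)-\frac{\sigma'\sigma_{\max}}{2\lambda n}s_0^2\|z\|^2\\
&\ge ns_0G(\alpha)+\frac{s_0}2\Bigl(\mu(1-s_0)-\frac{\sigma'\sigma_{\max}s_0}{\lambda n}\Bigr)\|z\|^2.
\end{align*}
The last bracket is zero by the definition of $s_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Index the jobs by their worker and starting round. Whether a worker starts a job in a given round is known when that round begins. We may therefore take expectations in Lemma~\ref{lem:path} and condition each term on the start of its own job.\footnote{All expectations are finite, by induction over the rounds. Suppose that $\|\alpha^{a_j}\|^2$ and $g(\alpha^{a_j})$ are integrable. Since $P$ grows at most quadratically and $0\le h_j^*\le nG(\alpha^{a_j})$ by the calculation in \eqref{eq:gap}, so is $h_j^*$. Assumption~\ref{as:theta} and Lemma~\ref{lem:local}(a) then make $h_j(\delta_j)$ and $\|\delta_j\|^2$ integrable. Convexity and $g\ge-n$ pass the hypothesis on to the next iterate.} Assumption~\ref{as:theta} and Lemma~\ref{lem:local}(a) give
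\[
\E\bigl[D(\alpha^T)-D(\alpha^0)\bigr]\ge\frac\gamma n(1-\Theta-\kappa)\,\E\sum_jh_j^*.
\]
Every $h_j^*$ is non-negative, so we may keep only the jobs with $a_j=0$. Lemma~\ref{lem:local}(b) completes the proof.
\end{proof}

\end{document}
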